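# Center-Outward q-Dominance under Averaging: Exponential Rate and Large-Sample Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Center-outward $q$-dominance compares two random objective vectors through their optimal transport quantile maps. When it holds at every level $q<1$, it implies strong first-order stochastic dominance (FSD). Noisy objectives are often averaged over $k$ evaluations, an operation that preserves FSD. We determine what averaging does to $q$-dominance.

For every absolutely continuous law with finite exponential moments, the center-outward quantile of the sample mean at level $1-e^{-kt}$ and sign $\theta$ converges. Its limit is the point where the ray from the mean in direction $\theta$ meets the level $t$ of the Cramér rate function. We also prove a Bahadur–Rao formula for the center-outward distribution function. Outside borderline cases, this gives the exact exponential rate at which the dominance level tends to one. For bounded objectives, it also decides whether dominance eventually holds at all levels. Both answers are independent of the units of the objectives. In contrast to FSD, $q$-dominance can hold with a positive margin for single evaluations and fail for all large averages.

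## 1 Introduction

A standard response to noise in multi-objective optimization is to evaluate each solution $k$ times and report the average. Solutions with random objective vectors $X$ and $Y$ are then represented by sample means $\bar X_k$ and $\bar Y_k$. These are still random, so they still have to be compared as distributions.

Van der Laag et al. (2025) propose to compare distributions by *center-outward $q$-dominance*. Each law is transported from one reference measure on the unit ball, and the two maps must be ordered coordinatewise on the ball of radius $q$. They prove that dominance at all levels implies strong FSD. In their experiments, averaging and $q$-dominance are competing ways to spend an evaluation budget. We ask how the two interact:

> Up to which level $q$ does $\bar X_k$ dominate $\bar Y_k$, and when does it eventually dominate at every level?

Three lines of work come close to this question.

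- **FSD in large samples.** Aubrun and Nechita (2009) on the line, and Fritz (2020) in every dimension, characterize eventual FSD between sums of bounded variables, up to borderline cases. Their proofs use the fact that FSD is preserved by convolution or can be read off from tail probabilities. Neither approach controls a prescribed transport coupling.
- **Tails of center-outward maps.** Del Barrio, González-Sanz, and Hallin (2020) describe the limit at infinity of the distribution function of a fixed law, and the convergence of its contours to the boundary of a bounded support. Beirlant et al. (2020), de Valk and Segers (2018), and Reber et al. (2026) study transport tails under regular variation. Our question involves a sequence of light-tailed laws at levels exponentially close to one.
- **Sharp large deviations.** The theorem of Bahadur and Ranga Rao (1960) locates the extreme quantiles of a scalar mean. For $d\ge2$, a center-outward quantile solves a Monge–Ampère equation, and tail probabilities alone do not locate it.

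We find the large-deviation limit of the center-outward quantile map of $\bar X_k$ in every dimension, with no smoothness or shape assumption on the density of $X$ (Section 3). To our knowledge, this is the first such result for transport quantiles of sample means. Section 4 deduces the exponential rate of the dominance level and a counterpart of Fritz's criterion. Where FSD compares the *support functions* of the sublevel sets of the rate functions, $q$-dominance compares their *radial functions*. Section 5 shows that the two criteria differ and that averaging can destroy $q$-dominance.

## 2 Background

Throughout, $d\ge2$, inequalities between vectors are coordinatewise, and $\hat x=x/|x|$. We write $\mathbb S_d$ for the open unit ball, $\mathcal S_{d-1}$ for the unit sphere, and $\omega$ for the area of that sphere.

### 2.1 Center-Outward q-Dominance

Let $U_d$ be the spherical uniform law, with density $1/(\omega|u|^{d-1})$ on $\mathbb S_d$. Let $P$ be absolutely continuous. By McCann (1995), there is a unique convex $\psi$ on $\mathbb S_d$ with $\psi(0)=0$ and $\nabla\psi\#U_d=P$. Its conjugate
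$$\phi(x)=\sup_{|u|<1}\big(\langle u,x\rangle-\psi(u)\big)$$
is nonnegative and $1$-Lipschitz, and $\nabla\phi\#P=U_d$.

The maps $Q=\nabla\psi$ and $F=\nabla\phi$ are the *center-outward quantile* and *distribution functions* (Chernozhukov et al. 2017; Hallin et al. 2021). At points of non-differentiability they denote arbitrary subgradients, and our estimates hold for every choice. Both maps are monotone. If $x\in\partial\psi(u)$, then $u\in\partial\phi(x)$ and $\phi(x)+\psi(u)=\langle x,u\rangle$.

**Definition 1** (van der Laag et al. 2025). For $q\in[0,1)$, write $X\succeq_qY$ if $Q_X\ge Q_Y$ almost everywhere on $\{|u|\le q\}$. We say that $X$ *fully dominates* $Y$ if this holds for all $q<1$.

For means of $k$ independent copies, define the *dominance level* and the *margin* by
$$q_k=\sup\{q:\bar X_k\succeq_q\bar Y_k\},\qquad \Delta_k=\operatorname*{ess\,inf}_{|u|<1}\ \min_j\big(Q_{\bar X_k}(u)-Q_{\bar Y_k}(u)\big)_j .$$
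Full dominance means $\Delta_k\ge0$. The margin is also the quantity that enters the sample size threshold of van der Laag et al.

### 2.2 Rate Functions

Let $\mathcal E_d$ be the class of absolutely continuous random vectors for which $\Lambda(\lambda)=\log\mathbb Ee^{\langle\lambda,X\rangle}$ is finite on $\mathbb R^d$. For $X\in\mathcal E_d$, put
$$m=\mathbb EX,\qquad I(y)=\sup_\lambda\big(\langle\lambda,y\rangle-\Lambda(\lambda)\big),\qquad \mathcal K(t)=\{I\le t\}.$$
Let $\Omega$ be the interior of the convex hull of the support of $X$.

We use the following standard facts (Barndorff-Nielsen 1978, Chapter 9). The map $\nabla\Lambda$ is a diffeomorphism from $\mathbb R^d$ onto $\Omega$, with inverse $\nabla I$. On $\Omega$, the function $I$ is smooth, has a positive definite Hessian, and vanishes only at $m$. Since hyperplanes have probability zero, $I=\infty$ outside $\Omega$. Each $\mathcal K(t)$ is thus a compact convex subset of $\Omega$.

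## 3 Center-Outward Quantiles of a Sample Mean

**Definition 2.** For $t\ge0$ and $\theta\in\mathcal S_{d-1}$, let $r(t,\theta)\ge0$ solve $I(m+r\theta)=t$. The *radial profile* of $X$ is
$$L(t,\theta)=m+r(t,\theta)\,\theta .$$
If $X$ is bounded, let $r(\infty,\theta)$ be the distance from $m$ to $\partial\Omega$ in direction $\theta$.

The profile is continuous. For bounded $X$, Dini's theorem makes it continuous on $[0,\infty]\times\mathcal S_{d-1}$.

**Theorem 1.** *Let $X\in\mathcal E_d$, and let $F_k,Q_k$ be the center-outward maps of $\bar X_k$. As $k\to\infty$, the following hold.*

*(i) Uniformly for $y$ in compact subsets of $\Omega\setminus\{m\}$,*
$$1-|F_k(y)|=(1+o(1))\,\frac{\omega\,|y-m|^d\sqrt{\det\nabla^2I(y)}}{(2\pi)^{d/2}\,\langle y-m,\nabla I(y)\rangle}\;k^{d/2-1}e^{-kI(y)} .$$

*(ii) For every $T<\infty$,*
$$\sup_{0\le t\le T,\ \theta\in\mathcal S_{d-1}}\big|Q_k\big((1-e^{-kt})\theta\big)-L(t,\theta)\big|=O(k^{-1/2}).$$

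*(iii) If $X$ is bounded, the same supremum over all $t\ge0$ tends to zero.*

Setting $d=1$ and $\omega=2$ in (i) gives twice the Bahadur–Rao approximation of the tail. This agrees with the scalar definition of the center-outward distribution function.

The proof is in Appendices A–C. We first bound the tail of the center-outward map uniformly over a class of log-concave laws. We then show that the law of $\sqrt k(\bar X_k-m)$ lies within $O(e^{-k\tau})$ of such a class, for any prescribed $\tau$. Because $\tau$ is arbitrary, a Hölder stability estimate is enough to transfer the exact asymptotics.

## 4 Dominance Between Sample Means

Let $X,Y\in\mathcal E_d$. Their comparison is governed by the continuous function
$$\gamma(t)=\min_{\theta\in\mathcal S_{d-1}}\ \min_j\big(L_X(t,\theta)-L_Y(t,\theta)\big)_j .$$
Note that $\gamma(0)>0$ exactly when $X$ has the larger mean in every objective. With $\inf\emptyset=\infty$, put
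$$t_-=\inf\{t\ge0:\gamma(t)\le0\},\qquad t_+=\inf\{t\ge0:\gamma(t)<0\}.$$

### 4.1 Rate and Criterion

**Theorem 2.** *For $X,Y\in\mathcal E_d$,*
$$t_-\le\liminf_{k\to\infty}\frac1k\log\frac1{1-q_k}\le\limsup_{k\to\infty}\frac1k\log\frac1{1-q_k}\le t_+ .$$
*For the pair $(X+s\mathbf 1,Y)$, the two bounds coincide for all but countably many $s\in\mathbb R$.*

*Proof.* If $0\le T<t_-$, then $\gamma$ has a positive minimum on $[0,T]$. Theorem 1(ii) gives dominance at level $1-e^{-kT}$ for large $k$.

If $T>t_+$, some coordinate of $L_X-L_Y$ stays below a negative constant on a nonempty open subset of $(0,T)\times\mathcal S_{d-1}$. For large $k$, Theorem 1(ii) then gives a set of positive measure in $\{|u|\le1-e^{-kT}\}$ on which the quantile maps are not ordered.

Shifting $X$ by $s\mathbf 1$ replaces $\gamma$ by $\gamma+s$, so $t_+(s)\le t_-(s')$ for $s<s'$. The open intervals $(t_-(s),t_+(s))$ are therefore disjoint, and only countably many are nonempty. ∎

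**Theorem 3.** *If $X$ and $Y$ are bounded and absolutely continuous, then*
$$\Delta_k\longrightarrow\Delta_\infty:=\min_{0\le t\le\infty}\gamma(t).$$
*If $\Delta_\infty>0$, then $\bar X_k$ fully dominates $\bar Y_k$ for all large $k$. If $\Delta_\infty<0$, full dominance fails for all large $k$.*

*Proof.* The map $(t,\theta)\mapsto(1-e^{-kt})\theta$ is a diffeomorphism from $(0,\infty)\times\mathcal S_{d-1}$ onto the punctured ball. In these coordinates, $Q_{\bar X_k}-Q_{\bar Y_k}$ converges uniformly to the continuous function $L_X-L_Y$, by Theorem 1(iii). ∎

In its non-strict form, the criterion of Fritz (2020) for FSD asks that $\Lambda_X(a)\ge\Lambda_Y(a)$ and $\Lambda_X(-a)\le\Lambda_Y(-a)$ for all $a\ge0$. By convex duality, this compares the support functions of $\mathcal K_X(t)$ and $\mathcal K_Y(t)$ in the directions $\pm a$. Theorem 3 compares their boundary points along every ray from the means, including rays along which one objective improves and another worsens.

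### 4.2 Consequences

Quadratic transport does not commute with rescaling a single objective. The asymptotic comparison nevertheless does.

**Corollary 1** (Units). *The numbers $t_\pm$, and for bounded laws the sign of $\Delta_\infty$, do not change when $X$ and $Y$ are multiplied by the same positive diagonal matrix $A$.*

*Proof.* Since $I_{AX}(Ay)=I_X(y)$, we have $L_{AX}(t,A\theta/|A\theta|)=AL_X(t,\theta)$, and likewise for $Y$. Multiplication by $A$ preserves the sign of each coordinate. ∎

Under FSD, one objective can be improved in an arbitrary way while the others stay fixed. After averaging, full dominance recognizes such an improvement only if it is a constant shift.

**Corollary 2** (Ties). *Let $X,Y\in\mathcal E_d$ have the same mean in some objective. If $\bar X_k$ fully dominates $\bar Y_k$ for infinitely many $k$, then the law of $X$ is a translate of the law of $Y$.*

*Proof.* Let $j$ be the tied objective. For each such $k$, the function $(Q_{\bar X_k}-Q_{\bar Y_k})_j$ is nonnegative and has $U_d$-integral zero, so it vanishes almost everywhere. By Theorem 1(ii), $(r_X-r_Y)\theta_j=0$ for almost every $(t,\theta)$. Continuity gives $r_X=r_Y$. The centered vectors therefore have the same rate function, hence the same $\Lambda$ and the same law. ∎

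**Corollary 3** (Gaussian noise). *Let $X$ and $Y$ be nondegenerate Gaussian vectors with $\Sigma_X\ne\Sigma_Y$ and $(m_X-m_Y)_j>0$ for all $j$. Put*
$$c_j=\max_{\theta\in\mathcal S_{d-1}}|\theta_j|\,\Big|\langle\theta,\Sigma_X^{-1}\theta\rangle^{-1/2}-\langle\theta,\Sigma_Y^{-1}\theta\rangle^{-1/2}\Big| .$$
*Then*
$$\log\frac1{1-q_k}=k\,\min_j\frac{(m_X-m_Y)_j^2}{2c_j^2}+O(\sqrt k).$$

*Proof.* Here $r(t,\theta)=\sqrt{2t}\,\langle\theta,\Sigma^{-1}\theta\rangle^{-1/2}$, which is even in $\theta$. Hence
$$\gamma(t)=\min_j\big((m_X-m_Y)_j-c_j\sqrt{2t}\big),$$
and every $c_j$ is positive. Near its unique zero, $\gamma$ decreases at a rate bounded away from zero. The proof of Theorem 2 thus applies with $T$ at distance $Ck^{-1/2}$ from that zero, for a large constant $C$. ∎

## 5 Examples

**Example 1** (Averaging destroys dominance). Let $Y\sim U_2$, and let $X$ have the law of $AY+b$, where $A=\operatorname{diag}(1,3)$ and $b=(\tfrac13,\tfrac73)$. Then $Q_Y(u)=u$ and $Q_X(u)=Au+b$. So $X$ fully dominates $Y$ with margin $\Delta_1=\tfrac13$, and $\bar X_k$ dominates $\bar Y_k$ in the FSD sense for every $k$.

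The point $p=(-\sqrt{5/8},\,3\sqrt{3/8})$ lies on the ellipse $A\mathcal S_1$ and has norm $2$. For $\theta=p/2$ we get $r_X(\infty,\theta)=2$ and $r_Y(\infty,\theta)=1$. The first coordinate gives
$$\Delta_\infty\le\tfrac13-\sqrt{5/32}<0 .$$
Full dominance therefore fails for all large $k$.

**Example 2** (Independent objectives). Let $Y$ be uniform on $[0,1]^2$, and let $X$ be uniform on $[a,a+1]\times[a,a+\ell]$, with $a>0$ and $\ell\ge1$. Again FSD holds for every $k$. We claim that
$$\Delta_\infty=a-\tfrac12\big(1-\tfrac1\ell\big).$$

After centering, $\mathcal K_X(t)=\operatorname{diag}(1,\ell)\mathcal K_Y(t)$. The set $\mathcal K_Y(t)$ is convex and symmetric in each coordinate, so $r_Y\le r_X\le\ell r_Y$. Hence $0\le r_X-r_Y\le(1-1/\ell)r_X$. We also have $r_X|\theta_1|\le\frac12$ and $r_X|\theta_2|\le\frac\ell2$.

It follows that the first coordinate of $L_X-L_Y$ is at least $a-\frac12(1-1/\ell)$, and the second is at least $a$. The first bound is attained at $t=\infty$ with $\theta$ proportional to $(-1,\ell)$.

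Increasing $\ell$ only improves the second objective of $X$. For $a<\frac12$, it eventually breaks the large-sample dominance, and the violation occurs in the first objective.

## 6 Conclusion

For sample means, center-outward $q$-dominance reduces to a comparison of rate functions along rays from the means. This comparison determines the exponential rate of the dominance level and the limit of the margin. It does not depend on units, and it is strictly more demanding than large-sample FSD.

Our results concern population quantile maps and do not address their estimation. They leave undecided the rate when $t_-<t_+$, and eventual full dominance when $\Delta_\infty=0$, except as covered by Corollary 2. For unbounded laws we show that $\gamma\ge0$ is necessary for eventual full dominance, but we give no sufficient condition.

## Appendix A: A Uniform Tail Estimate

**Proposition 1.** *Let $e^{-V}$ be a probability density with $V\in C^2$, $\nabla V(0)=0$ and $\kappa^{-1}\mathrm{Id}\le\nabla^2V\le\kappa\,\mathrm{Id}$. Put*
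$$G_V(x)=\frac{\omega|x|^de^{-V(x)}}{\langle x,\nabla V(x)\rangle}.$$
*There are $C$ and $\rho$, depending only on $d$ and $\kappa$, such that for $|x|\ge\rho$,*
$$\|\nabla F(x)\|\le C,\qquad\Big|\frac{F(x)}{|F(x)|}-\hat x\Big|\le\frac C{|x|},\qquad\Big|\frac{1-|F(x)|}{G_V(x)}-1\Big|\le\frac C{|x|}.$$

We use two known regularity results.

**(R1)** (Figalli 2018, Theorem 1.1 and its proof.) Suppose $e^{-V}$ is positive and locally Hölder on $\mathbb R^d$. Then $F$ is continuous and vanishes exactly on a compact set $K_0$. It is a $C^1$ diffeomorphism from $\mathbb R^d\setminus K_0$ onto $\mathbb S_d\setminus\{0\}$, and there
$$\det\nabla^2\phi=\omega\,e^{-V}|F|^{d-1}.\tag{1}$$

**(R2)** (Caffarelli's interior estimates; see Figalli 2017, Chapter 4.) Let $v$ be convex and vanish with its gradient at $x_0$. Suppose the section $\{v<\varepsilon\}$ lies between two balls centered at $x_0$, and $\det\nabla^2v=g$ lies between two positive constants on it. Then $\nabla v$ is Hölder on $\{v<\varepsilon/2\}$, with exponent and norm controlled by these data. If $g$ is Hölder on that smaller section, then $\|\nabla^2v(x_0)\|$ is controlled by the same data and the Hölder exponent and norm of $g$.

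The proof adapts the maximum principle for second differences of Caffarelli (2000). We take differences along rotations, which preserve $U_d$. Rotations are also a classical tool in boundary estimates (Caffarelli, Nirenberg, and Spruck 1984).

*Proof.* All constants depend only on $d$ and $\kappa$. We use $|\nabla V(x)|\le\kappa|x|$ and $\langle x,\nabla V(x)\rangle\ge|x|^2/\kappa$ throughout. Normalization gives $|V(0)|\le C$.

For orthonormal vectors $e,e'$, let $J=e'e^{\mathsf T}-ee'^{\mathsf T}$ and $R_\alpha=\exp(\alpha J)$. Put
$$D_\alpha f(x)=f(R_\alpha x)+f(R_{-\alpha}x)-2f(x),$$
$$f_{JJ}(x)=\lim_{\alpha\to0}\alpha^{-2}D_\alpha f(x)=\langle Jx,\nabla^2f(x)Jx\rangle+\langle\nabla f(x),J^2x\rangle .$$

**Step 1: the potential $\psi$ is bounded.** Let $0\ne x\in\partial\psi(u)$ and $\delta=1-|u|$. If $0<|w|<\delta$ and $\langle\hat w,\hat x\rangle\ge\frac12$, monotonicity gives $|Q(u+w)|\ge|x|/2$. These points $u+w$ have $U_d$-measure at least $\delta^d/C$, so $\delta^d\le Ce^{-|x|^2/C}$.

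Thus $|Q(u)|\le C\sqrt{\log(2/\delta)}$, which is integrable along radii. For some $C_0\ge1$,
$$|\psi|\le C_0,\qquad\big|\phi(x)-|x|\big|\le C_0,\qquad\langle x,F(x)\rangle\ge|x|-2C_0.\tag{2}$$
In particular, $\langle\hat x,F(x)\rangle\ge\frac12$ for $|x|\ge4C_0$. By (R1), $|Q(u)|\to\infty$ as $|u|\to1$. By (2), $\langle u,Q(u)\rangle\to\infty$ as well.

**Step 2: $\psi_{JJ}\le C$ on the punctured ball.** Let
$$M=\kappa(1+2\kappa+4\kappa^3),\quad0<\alpha\le M^{-1/2},\quad\nu=1+M\alpha^2,\quad e^{-\alpha^2}<s<1,$$
and consider
$$\Psi(u)=\psi(sR_\alpha u)+\psi(sR_{-\alpha}u)-2\nu s\,\psi(u).$$
The first two terms are Lipschitz on $\mathbb S_d$. By Step 1, $\Psi$ decreases radially near the sphere, so it attains its maximum at some $u\in\mathbb S_d$. If $u=0$, the maximum is $0$.

Otherwise write $x=Q(u)$ and $x^\pm=Q(sR_{\pm\alpha}u)=\bar x\pm\zeta$. The first-order condition is $R_{-\alpha}x^++R_\alpha x^-=2\nu x$. Since
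$$\|\tfrac12(R_\alpha+R_{-\alpha})-\mathrm{Id}\|\le\tfrac12\alpha^2,\qquad\|\tfrac12(R_\alpha-R_{-\alpha})\|\le\alpha,$$
it gives $|\bar x-\nu x|\le\frac12\alpha^2|\bar x|+\alpha|\zeta|$. As $\alpha\le1$ and $\nu\le2$,
$$|\bar x-\nu x|\le2\alpha^2|x|+2\alpha|\zeta|.\tag{3}$$

The second-order condition bounds the average of the two rotated Hessians by $(\nu/s)\nabla^2\psi(u)$. By (1),
$$\log\det\nabla^2\psi(v)=V(Q(v))-(d-1)\log|v|-\log\omega .$$
Concavity of $\log\det$ therefore yields
$$\tfrac12\big(V(x^+)+V(x^-)\big)-V(x)\le d\log\nu-\log s\le(dM+1)\alpha^2.$$
By strong convexity and (3), the left side is at least
$$\begin{aligned}\frac{|\zeta|^2}{2\kappa}+\langle\nabla V(x),\bar x-x\rangle&\ge\frac{|\zeta|^2}{2\kappa}+\Big(\frac M\kappa-2\kappa\Big)\alpha^2|x|^2-2\kappa\alpha|x||\zeta|\\&\ge\frac{|\zeta|^2}{4\kappa}+\alpha^2|x|^2.\end{aligned}$$
Hence $|x|,|\bar x|\le C$ and $|\zeta|\le C\alpha$.

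Convexity gives $\psi(sR_{\pm\alpha}u)-\psi(su)\le s\langle x^\pm,R_{\pm\alpha}u-u\rangle$ and $\psi(su)\le s\psi(u)$. Therefore
$$\max\Psi\le\alpha^2|\bar x|+2\alpha|\zeta|+2(\nu-1)C_0\le C\alpha^2.$$
Letting $s\to1$ and using (2), we get $D_\alpha\psi\le C\alpha^2$, which proves the claim.

**Step 3: the derivative of $|F|$.** For $|x|\ge4C_0$, write $u=F(x)$, $\theta=\hat u$ and $H=\nabla^2\phi(x)$. Let $B$ be the restriction of the quadratic form $H^{-1}=\nabla^2\psi(u)$ to $\theta^\perp$. For a unit vector $v\perp\theta$ and $J=v\theta^{\mathsf T}-\theta v^{\mathsf T}$,
$$|u|^2\langle v,Bv\rangle=\langle x,u\rangle+\psi_{JJ}(u).\tag{4}$$
The cofactor formula for the inverse matrix, together with (1), gives
$$H_{\theta\theta}:=\langle\theta,H\theta\rangle=\det H\,\det B=\omega\,e^{-V(x)}\det(|u|B).\tag{5}$$
By Step 2, $H_{\theta\theta}\le C|x|^{d-1}e^{-V(x)}$. Fix $\rho\ge8C_0$ such that $\rho^2\ge64d\kappa C_0$ and $H_{\theta\theta}\le1$ for $|x|\ge\rho$.

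**Step 4: $\|H\|\le C$ on $\{|x|=\rho\}$.** Suppose this fails along a sequence $V_n,x_n$. After passing to a subsequence, $x_n\to x_\infty$, and $V_n\to V_\infty$ and $\phi_n\to\phi_\infty$ locally uniformly. The gradients converge almost everywhere, so $\nabla\phi_\infty$ pushes the probability density $e^{-V_\infty}$ to $U_d$.

On the closed ball of radius $\rho/4$ about $x_\infty$ we have $|\nabla\phi_n|\ge\frac12$, and the same holds in the limit. By uniqueness of the transport map and (R1), $\phi_\infty$ is strictly convex there.

Hence, for some $\varepsilon>0$ and all large $n$, the section of $\phi_n$ at $x_n$ of height $\varepsilon$ lies in that ball. It contains $B(x_n,\varepsilon/2)$, because $\phi_n$ is $1$-Lipschitz. The first part of (R2) makes the right side of (1) uniformly Hölder on the half-height sections. The second part then bounds $\nabla^2\phi_n(x_n)$, a contradiction.

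**Step 5: $\phi_{JJ}\le C$ on $\{|x|\ge\rho\}$.** Fix $0<\alpha\le1$ and put
$$N=\alpha^{-2}\sup_{|x|\ge\rho}\big(D_\alpha\phi(x)\big)_+,$$
which is finite by (2). This time take
$$M=2\kappa(\kappa+2+4d)+\frac N{8C_0},\qquad\nu=1+M\alpha^2,\qquad1<\mu<e^{\alpha^2},$$
and consider
$$\Phi(x)=\phi(R_\alpha x)+\phi(R_{-\alpha}x)-2\mu\,\phi(\nu x)/\nu .$$
By (2), $\Phi\to-\infty$ at infinity. Suppose that its maximum over $\{|x|\ge\rho\}$ is attained at a point with $|x|>\rho$.

Put $a_\pm=|F(R_{\pm\alpha}x)|\in[\frac12,1]$. The first-order condition gives $2\mu|F(\nu x)|\le a_++a_-$. The second-order condition, concavity of $\log\det$ and (1) then give
$$\begin{aligned}V(\nu x)-V(x)-\tfrac12D_\alpha V(x)&\le d\log\nu+\log\mu+(d-1)\log\frac{a_++a_-}{2\sqrt{a_+a_-}}\\&\le(dM+1)\alpha^2+\tfrac d2(a_+-a_-)^2.\end{aligned}\tag{6}$$
Since $V_{JJ}\le2\kappa|x|^2$, the left side is at least $(M/\kappa-\kappa)\alpha^2|x|^2$.

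To bound $a_+-a_-$, let $x_\beta=R_\beta x$ and $w(\beta)=\langle Jx_\beta,H(x_\beta)Jx_\beta\rangle$. Then $0\le w(\beta)\le\phi_{JJ}(x_\beta)+|x|$. By the Cauchy–Schwarz inequality for the form $H(x_\beta)$,
$$\Big(\frac d{d\beta}|F(x_\beta)|\Big)^2=\langle\theta,HJx_\beta\rangle^2\le H_{\theta\theta}\,w(\beta)\le w(\beta).$$
Also,
$$D_{2\alpha}\phi(x)=D_\alpha\phi(x_\alpha)+2D_\alpha\phi(x)+D_\alpha\phi(x_{-\alpha})\le4N\alpha^2 .$$
Hence
$$(a_+-a_-)^2\le2\alpha\int_{-\alpha}^\alpha w\,d\beta\le2\int_{-2\alpha}^{2\alpha}(2\alpha-|\beta|)\,w\,d\beta\le8\alpha^2(N+|x|).$$

Inserting this in (6) gives $(M/\kappa-\kappa)|x|^2\le dM+1+4d(N+|x|)$. Because $|x|^2\ge\rho^2\ge2d\kappa$, it follows that
$$M\le2\kappa(\kappa+1+4d)+8d\kappa N/\rho^2 .$$
This contradicts the choice of $M$ and $\rho$. So the maximum is attained on $\{|x|=\rho\}$, where $D_\alpha\phi\le C\alpha^2$ by Step 4.

Since $\phi(\nu x)/\nu=\sup_u(\langle u,x\rangle-\psi(u)/\nu)$, we have $|\phi(\nu x)/\nu-\phi(x)|\le C_0M\alpha^2$ everywhere. Letting $\mu\to1$ gives
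$$N\le C+4C_0M\le C'+N/2 .$$
Thus $N\le2C'$ for every $\alpha$, which proves the claim.

**Step 6: conclusion.** For $|x|\ge\rho$ and $u=F(x)$,
$$\psi_{JJ}(u)+\phi_{JJ}(x)=\big|H^{-1/2}Ju-H^{1/2}Jx\big|^2\ge0 .$$
By Steps 2 and 5, both terms are therefore bounded in absolute value.

The periodic function $\beta\mapsto\phi(R_\beta x)$ has a bounded second derivative, hence a bounded first derivative. So $|\langle F(x),Jx\rangle|\le C$ for all $J$. Together with $\langle\hat x,F(x)\rangle\ge\frac12$, this gives $|\theta-\hat x|\le C/|x|$.

Step 5 gives $\langle v,Hv\rangle\le C/|x|$ for unit vectors $v\perp x$. Since $H_{\theta\theta}\le1$ and $\langle\theta,\hat x\rangle\ge\frac12$, we get $\|H\|\le C$.

Finally, follow the flow $\dot x=\theta(x)$, along which $|x|$ increases at rate at least $\frac12$. By (2), (4) and (5),
$$\frac d{ds}\big(1-|F(x)|\big)=-H_{\theta\theta}=-\omega|x|^{d-1}e^{-V(x)}\big(1+O(|x|^{-1})\big).$$
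On the other hand,
$$\frac d{ds}\log G_V=-\langle\theta,\nabla V\rangle+O(|x|^{-1})=-\langle\hat x,\nabla V\rangle\big(1+O(|x|^{-1})\big).$$
Thus $1-|F|$ and $G_V$ have the same derivative along the flow, up to a factor $1+O(|x|^{-1})$. Both vanish at infinity. Enlarging $\rho$ and integrating proves the last estimate. ∎

## Appendix B: Approximation and Stability

We write $W_1$ for the $1$-Wasserstein distance. The first lemma uses the classical tilting argument (Daniels 1954). An exponentially small Gaussian perturbation removes the need for any regularity of the density.

**Lemma 1.** *Let $X\in\mathcal E_d$ have mean zero, let $P_k$ be the law of $\sqrt k\bar X_k$, and let $\tau>0$. There is a constant $\kappa$ such that, for large $k$, some law $\tilde P_k$ with smooth density $e^{-V_k}$ satisfies*
$$\kappa^{-1}\mathrm{Id}\le\nabla^2V_k\le\kappa\,\mathrm{Id},\qquad W_1(P_k,\tilde P_k)=O(e^{-k\tau}),$$
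*and, uniformly for $y\in\mathcal K(\tau)$,*
$$\begin{aligned}V_k(\sqrt ky)&=kI(y)+\tfrac12\log\frac{(2\pi)^d}{\det\nabla^2I(y)}+o(1),\\ \nabla V_k(\sqrt ky)&=\sqrt k\,\nabla I(y)+o(1).\end{aligned}\tag{7}$$

*Proof.* Let $\sigma=e^{-k\tau}$, and let $g_k$ be the density of $\sqrt k\bar X_k+\sigma\Gamma$, with $\Gamma$ an independent standard Gaussian vector. Then $W_1(P_k,g_k)\le\sigma\sqrt d$. Put $t_0=2\tau+2$ and $K=\mathcal K(t_0+1)$.

*Local expansion.* For $y\in K$, let $\lambda=\nabla I(y)$. Tilt the law of $X$ by $e^{\langle\lambda,x\rangle-\Lambda(\lambda)}$, and let $\chi_\lambda$ be the characteristic function of $X-y$ under the tilted law. That vector has mean zero and covariance $\Sigma_\lambda=\nabla^2I(y)^{-1}$. We have
$$g_k(\sqrt ky+w)=\exp\Big(-kI(y)-\sqrt k\langle\lambda,w\rangle+\tfrac12k\sigma^2|\lambda|^2\Big)\,p_{k,\lambda}(w),\tag{8}$$
where $p_{k,\lambda}$ is the density with characteristic function
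$$\chi_\lambda(\xi/\sqrt k)^k\exp\Big(i\sqrt k\sigma^2\langle\lambda,\xi\rangle-\tfrac12\sigma^2|\xi|^2\Big).$$

We claim that this function converges to $e^{-\langle\xi,\Sigma_\lambda\xi\rangle/2}$ in $L^1((1+|\xi|^2)d\xi)$, uniformly for $y\in K$. The tilted densities form a compact subset of $L^1$. So the Riemann–Lebesgue lemma holds uniformly, and there is an $A$ with $|\chi_\lambda(\xi)|\le e^{-(d+3)\tau}$ for $|\xi|\ge A$. Fix a small $\varepsilon>0$ and split the integral into three regions.

- On $|\xi|\le\varepsilon\sqrt k$, the uniform bounds on third moments and on $\Sigma_\lambda^{-1}$ give a majorant $e^{-c|\xi|^2}$. They also give uniform convergence on bounded sets.
- On $\varepsilon\sqrt k\le|\xi|\le A\sqrt k$, compactness gives $|\chi_\lambda(\xi/\sqrt k)|\le c'<1$. The contribution is exponentially small.
- On $|\xi|\ge A\sqrt k$, the contribution is at most $Ce^{-(d+3)k\tau}\sigma^{-d-2}=Ce^{-k\tau}$.

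This proves the claim. By Fourier inversion, $p_{k,\lambda}$ and its first two derivatives at $0$ converge uniformly to those of the $N(0,\Sigma_\lambda)$ density. Put $E_k(z)=-\log g_k(z)-kI(z/\sqrt k)$. Differentiating (8) in $w$ shows that, uniformly on $\sqrt kK$,
$$E_k=\tfrac12\log\det(2\pi\Sigma_\lambda)+o(1),\qquad\nabla E_k=o(1),\qquad\nabla^2E_k=o(1).\tag{9}$$

*Extension.* Let $b$ be a smooth function that vanishes on $(-\infty,0]$, with $b''>0$ on $(0,\infty)$ and $b''=1$ on $[1,\infty)$. With $h_K$ the support function of $K$, set
$$\beta(y)=\int_{\mathcal S_{d-1}}b\big(\langle\theta,y\rangle-h_K(\theta)\big)\,d\theta .$$
This convex function vanishes on $K$. Its Hessian is bounded, and it is uniformly positive definite outside any neighborhood of $K$.

Choose $\eta_1\in C_c^\infty(\Omega)$ equal to $1$ near $K$. For a large constant $A'$, the function $\tilde I=\eta_1I+A'\beta$ equals $I$ on $K$, and its Hessian lies between two positive multiples of the identity.

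Choose a smooth $\eta_2$ equal to $1$ on $\mathcal K(t_0)$ and supported in the interior of $K$. Define
$$V_k(z)=k\tilde I(z/\sqrt k)+\eta_2(z/\sqrt k)E_k(z)+c_k,$$
where $c_k$ normalizes the density. By (9), the middle term is bounded and has Hessian $o(1)$. This gives the bounds on $\nabla^2V_k$.

*Distance.* The functions $e^{c_k-V_k}$ and $g_k$ agree on $\sqrt k\,\mathcal K(t_0)$. Outside this set, each has integral $O(e^{-k(t_0-2)})$. For the first, this follows from $\tilde I\ge t_0$ and the quadratic growth of $\tilde I$. For the second, it follows from Cramér's upper bound for the closed set $\{I\ge t_0-1\}$ and the Gaussian tail of $\sigma\Gamma$.

Hence $c_k$ and $\|g_k-e^{-V_k}\|_1$ are $O(e^{-2k\tau})$, and (7) follows from (9). Since $\nabla V_k(0)=o(1)$, both densities have bounded second moments. By Cauchy–Schwarz,
$$W_1(g_k,\tilde P_k)\le\int|z|\,\big|g_k-e^{-V_k}\big|\,dz=O(e^{-k\tau}).\qquad∎$$

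The first half of the next proof is a local form of the stability argument in Gigli (2011), where it is credited to Ambrosio.

**Lemma 2.** *Let $P,\tilde P$ be absolutely continuous laws with finite first moments and center-outward distribution functions $F,\tilde F$. Suppose that $\tilde F$ is $A$-Lipschitz on $B(z,3)$, with $A\ge1$, and that $\tilde P$ has density at least $p>0$ on $B(z,1)$. Then*
$$|F(z)-\tilde F(z)|^{d+2}\le C(A,d)\,W_1(P,\tilde P)/p .$$

*Proof.* Write $W=W_1(P,\tilde P)$. Both maps push their laws to $U_d$, so
$$\begin{aligned}&\int\big[\tilde\phi(x)+\tilde\psi(F(x))-\langle x,F(x)\rangle\big]dP+\int\big[\phi(x)+\psi(\tilde F(x))-\langle x,\tilde F(x)\rangle\big]d\tilde P\\&\qquad=\int(\tilde\phi-\phi)\,d(P-\tilde P)\le2W .\end{aligned}$$
Both brackets are nonnegative. For $x\in B(z,1)$, apply $\tilde\psi(u)\ge\langle u,x'\rangle-\tilde\phi(x')$ with $u=F(x)$ and $x'=x+(F(x)-\tilde F(x))/A$. The first bracket is then at least $|F(x)-\tilde F(x)|^2/(2A)$. Hence
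$$\int_{B(z,1)}|F-\tilde F|^2\,dP\le4AW .$$

Write $F(z)-\tilde F(z)=\eta e$ with $|e|=1$. We may assume $0<\eta\le2$. Let $\ell=\eta/(16A)$, $z'=z+3\ell e$ and $D=B(z',\ell)$. For $x\in D$, the unit vector $w$ along $x-z$ satisfies $\langle w,e\rangle\ge\frac12$. Monotonicity of $F$ gives
$$\langle F(x)-\tilde F(x),w\rangle\ge\eta/2-4A\ell=\eta/4 .$$
Therefore $P(D)\le64AW/\eta^2$. Testing $P-\tilde P$ against the $1$-Lipschitz function $(\ell-|x-z'|)_+$ gives
$$\tilde P\big(B(z',\ell/2)\big)\le2P(D)+2W/\ell\le C(A)\,W/\eta^2 .$$
The left side is at least $c(A,d)\,p\,\eta^d$. ∎

## Appendix C: Proof of Theorem 1

Center-outward maps are equivariant under translations and positive scalar dilations. We may therefore take $m=0$. We write $z=\sqrt ky$, so that $F_k(y)$ is the value at $z$ of the distribution function of $P_k$.

Fix $T>1$, and apply Lemma 1 with $\tau=(d+3)(T+2)$. Constants may now depend on $T$ and on the law of $X$.

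**Transfer.** By (7), the minimizer of $V_k$ tends to $0$. Translating by it changes $\hat z$ by $O(|z|^{-1})$ and $G_{V_k}(z)$ by a factor $1+O(|z|^{-1})$. So the conclusions of Proposition 1 hold for the distribution function $\tilde F_k$ of $\tilde P_k$, uniformly in large $k$.

Let $y\in\mathcal K(T)$ and $|z|\ge\rho$, with $\rho$ a large constant. For large $k$, the density $e^{-V_k}$ is at least $e^{-k(T+1)}$ on $B(z,1)$. Lemma 2 gives
$$|F_k(y)-\tilde F_k(z)|\le Ce^{-k(T+2)} .$$
On the other hand, $G_{V_k}(z)\ge ce^{-kT}$ and $|z|\le C\sqrt k$. Hence
$$1-|F_k(y)|=\big(1+O(|z|^{-1})\big)G_{V_k}(z),\qquad\frac{F_k(y)}{|F_k(y)|}=\hat y+O(|z|^{-1}).\tag{10}$$
Substituting (7) proves **(i)**, since every compact subset of $\Omega$ lies in some $\mathcal K(T)$. In the same range, (10) also gives
$$-\log\big(1-|F_k(y)|\big)=kI(y)+O(\log|z|).\tag{11}$$

**Points near the mean.** Let $|z|<\rho$ and $F_k(y)\ne0$. Move from $y$ in the direction of $F_k(y)$ until $|z|=\rho$. By monotonicity, $|F_k|$ at the endpoint is at least $|F_k(y)|$. So (11) gives
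$$-\log\big(1-|F_k(y)|\big)\le C\qquad\text{for }|z|<\rho.\tag{12}$$

**Points outside $\mathcal K(T)$.** Let $y\notin\mathcal K(T)$ and $y'=r(T,\hat y)\hat y$. Monotonicity and (10) give, uniformly in $y$,
$$\langle F_k(y),\hat y\rangle\ge\langle F_k(y'),\hat y\rangle=1-o(1).\tag{13}$$

We need a sharper lower bound on $|F_k(y)|$. Write $F_k=\nabla\phi_k$. For $s>0$, let $y_s$ minimize $\phi_k(\cdot)+|\cdot-y|^2/(2s)$. The path $y_s$ is continuous and starts at $y$, and $u_s=(y-y_s)/s$ belongs to $\partial\phi_k(y_s)$. Monotonicity gives $|u_s|\le|F_k(y)|$.

Since $\phi_k\ge0$, we have $|u_s|^2\le2\phi_k(y)/s\to0$ as $s\to\infty$. By (13), the path must therefore enter $\mathcal K(T)$. Applying (11) at a point where it meets $\partial\mathcal K(T)$ shows that, for large $k$,
$$1-|F_k(y)|<e^{-k(T-1)}\qquad\text{for all }y\notin\mathcal K(T).\tag{14}$$

**Proof of (ii).** Let $u=(1-e^{-kt})\theta$ with $t\le T-1$, and let $y=Q_k(u)$. Then $u\in\partial\phi_k(y)$, so $y\in\mathcal K(T)$ by (14).

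On $\mathcal K(T)$, the Hessian of $I$ lies between two positive multiples of the identity. Thus $I(y)\asymp|y|^2$, $\langle\hat y,\nabla I(y)\rangle\ge c|y|$ and $|\nabla I(y)|\le C|y|$. Implicit differentiation of $I(r\theta)=t$ gives $|\partial_tr|\le C/\sqrt t$ and $|\nabla_\theta r|\le C\sqrt t$. Hence, for $t,t'\le T$,
$$|L(t,\theta)-L(t',\theta')|\le C\big|\sqrt t-\sqrt{t'}\big|+C\sqrt{t'}\,|\theta-\theta'|.\tag{15}$$

If $|z|<\rho$, then $kt\le C$ by (12), and both $y$ and $L(t,\theta)$ are $O(k^{-1/2})$. If $|z|\ge\rho$, then (10) and (11) give
$$\sqrt{I(y)}\,|\theta-\hat y|\le\frac C{\sqrt k},\qquad\big|\sqrt t-\sqrt{I(y)}\big|\le\frac{|t-I(y)|}{\sqrt{I(y)}}\le\frac{C\log|z|}{\sqrt k\,|z|}\le\frac C{\sqrt k}.$$
Since $y=L(I(y),\hat y)$, inequality (15) gives $|y-L(t,\theta)|\le Ck^{-1/2}$. As $T$ is arbitrary, (ii) follows.

**Proof of (iii).** Part (ii) covers $t\le T+1$. Let $t>T+1$ and $y=Q_k((1-e^{-kt})\theta)$. For large $k$, (11) and (12) force $y\notin\mathcal K(T)$. Every subgradient of the quantile potential lies in the closed convex hull of the support, so $y\in\overline\Omega$. Thus
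$$r(T,\hat y)\le|y|\le r(\infty,\hat y),\qquad r(T,\theta)\le r(t,\theta)\le r(\infty,\theta).$$
By (13), $|\theta-\hat y|\to0$ uniformly. Therefore
$$\limsup_{k\to\infty}\ \sup_{t\ge0,\,\theta}\big|Q_k\big((1-e^{-kt})\theta\big)-L(t,\theta)\big|\le\max_\theta\big(r(\infty,\theta)-r(T,\theta)\big).$$
The right side tends to zero as $T\to\infty$, by Dini's theorem. ∎
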